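# The Effective Dimension Pays for All the Lengthscales of a Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based tuning makes it practical to give a Gaussian kernel one lengthscale per feature, and to learn these together with the ridge parameter and the Nyström centers. The objectives in use penalize the complexity of the fitted model, but not the number $d$ of lengthscales that were searched over. We show that the first kind of penalty is enough. For every design, multiplying the effective dimension by a factor of order $\mathrm{polylog}(n)\log d$ controls overfitting simultaneously for all lengthscales and centers. No sparsity, norm constraint or independence of the features is assumed. This gives an oracle inequality for a Nyström objective built from standard terms, and minimax rates up to logarithms for sparse nonparametric regression with $d\gg n$. A factor of order $\log(d/n)$ is necessary: $C_p$, generalized cross-validation, the marginal likelihood and its sparse variational bound can all be inconsistent once $d\ge Cn$. The result also singles out the Gaussian kernel. Every other radial kernel that is positive definite in all dimensions needs a factor of order at least $\sqrt n$.

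## 1 Introduction

Once hyperparameters are optimized by gradient descent, there can be more of them than observations. Meanti, Carratino, De Vito and Rosasco (2022) developed this approach for Nyström kernel ridge regression (N-KRR), learning the ridge parameter, the centers and a separate lengthscale for each feature. They found that unbiased risk estimates can overfit, and proposed to overpenalize instead, using the effective dimension and the Nyström trace error. Their bound holds in expectation for fixed hyperparameters, so it does not cover the model that tuning selects.

It is not obvious that such a penalty can work. It does not count the hyperparameters, while the general bounds for learning $d$ lengthscales grow with $d/n$. Moreover, a small effective dimension does not mean that few features are used. The features may be strongly dependent, or a great many of them may enter with small weights.

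We prove that overpenalization does work, and determine the required amount up to powers of $\log n$. The main result is a bound on the correlation between the noise and the fitted function that is uniform over all Gaussian kernels with diagonal metric. The cost is about $\log d$ per effective degree of freedom, whatever the design.

Section 2 fixes the setting and reviews earlier work. Section 3 gives the uniform bound and its consequences for tuning, Section 4 gives the lower bounds, and Section 5 concludes. Full proofs are in the appendices.

## 2 Background

### 2.1 Nyström KRR with Learned Lengthscales

Let $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, be arbitrary fixed points, forming the rows of $X$. We observe $Y=f^*(X)+\epsilon$ with $|f^*|\le B$. The $\epsilon_a$ are independent and satisfy $\mathbb E e^{t\epsilon_a}\le e^{\sigma^2t^2/2}$ for all $t$. For $\gamma\in[0,\infty)^d$ put
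$$|x|_\gamma^2=\sum_{j=1}^d\gamma_jx_j^2,\qquad k_\gamma(x,x')=e^{-|x-x'|_\gamma^2/2}.$$
Let $\mathcal H=\mathcal H_\gamma$ be the RKHS of $k_\gamma$ and $K$ the kernel matrix. The errors of interest are
$$L(f)=\tfrac1n\|f(X)-f^*(X)\|^2,\qquad \hat L(f)=\tfrac1n\|f(X)-Y\|^2,\qquad \hat L_\lambda(f)=\hat L(f)+\lambda\|f\|_{\mathcal H}^2 .$$

A *configuration* is a triple $\theta=(\lambda,Z,\gamma)$, where $Z\subset\mathbb R^d$ is a finite set of centers and $\tau:=n\lambda$ lies in $[\tau_0,1]$. The floor $\tau_0>0$ will enter only through its logarithm. The estimator $\hat f_\theta$ minimizes $\hat L_\lambda$ over $\mathcal H_Z=\mathrm{span}\{k_\gamma(z,\cdot):z\in Z\}$. The approximation error of $\theta$ is
$$b(\theta)=\min_{g\in\mathcal H_Z}\ L(g)+\lambda\|g\|_{\mathcal H}^2 .$$

For a positive semidefinite (psd) matrix $A$ write $N_t(A)=\mathrm{Tr}\,A(A+tI)^{-1}$, so that $N_\tau(K)$ is the effective dimension. Let $\widetilde K=K_{nm}K_{mm}^\dagger K_{nm}^\top$ be the Nyström kernel matrix and $T(\theta)=\mathrm{Tr}(K-\widetilde K)/\tau$. Since $N_\tau$ is subadditive,
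$$N_\tau(K)\le \widetilde D(\theta):=N_\tau(\widetilde K)+T(\theta).\tag{1}$$
Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are absolute.

### 2.2 Objectives and Known Guarantees

**Tuning objectives.** Mallows' $C_p$ is $\hat L(\hat f_\theta)+2\sigma^2N_\tau(\widetilde K)/n$, and generalized cross-validation (GCV) is $\hat L(\hat f_\theta)/(1-N_\tau(\widetilde K)/n)^2$. The objectives of Titsias (2009) and of Meanti et al. (2022) are
$$\mathcal L^{\rm SGPR}=\log\det(\widetilde K+\tau I)+Y^\top(\widetilde K+\tau I)^{-1}Y+T(\theta),$$
$$\mathcal L^{\rm Prop}=\tfrac2nN_\tau(\widetilde K)+2T(\theta)\hat L_\lambda(\hat f_\theta)+2\hat L(\hat f_\theta)+\lambda\|\hat f_\theta\|_{\mathcal H}^2 .$$
Overfitting of kernel hyperparameters is well documented empirically (Cawley and Talbot, 2010; Ober et al., 2021).

**Learning the kernel.** The pseudo-dimension bound of Srebro and Ben-David (2006) covers Gaussian kernels with $d$ lengthscales, at a cost of order $\sqrt{d/n}$. Logarithmic dependence on the number of base kernels is known for convex combinations, with rates of order $n^{-1/2}$ (Cortes et al., 2010). That argument uses linearity in the weights and an $\ell_1$ constraint. Here the kernel is a product and the weights are unbounded.

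**Anisotropy and variable selection.** Hang and Steinwart (2021) obtain nearly optimal rates for anisotropic Gaussian kernels in fixed dimension. In growing dimension, Yang and Tokdar (2015) and Castillo and Randrianarisoa (2024) treat sparse targets, using priors that favor few active lengthscales. Jordan et al. (2021) show that gradient flow can discard noise features without a penalty when they are independent of the signal features. Cai (2026) reviews the gap between selection theory and lengthscale fitting as it is practiced. We place no prior or constraint on $\gamma$, and we compete with every $\gamma$, including dense ones.

**Subset selection.** In linear regression, choosing among $d$ variables costs order $\log d$ per selected variable (Foster and George, 1994; Birgé and Massart, 2001). Our result is an analogue for a continuous, nonlinear family, with the effective dimension in place of the number of variables.

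## 3 Lengthscale Optimization for Nyström KRR

Fix $\delta\in(0,1/2]$ and define
$$\ell=\log\frac{2n}{\tau_0\delta},\qquad \Lambda=\ell+\log d,\qquad \Gamma=\ell^5\Lambda,\qquad \kappa_\eta=C\Big(\frac{\sigma^2}{\eta}+\sigma B\Big)\Gamma .$$

**Theorem 1 (Uniform bound).** *For every design, with probability at least $1-\delta$, the following holds simultaneously for all $\gamma\in[0,\infty)^d$, $\tau\in[\tau_0,1]$, $f\in\mathcal H_\gamma$ and $\eta\in(0,1]$:*
$$2\,|\langle\epsilon,f(X)-f^*(X)\rangle|\le\eta\Big(\|f(X)-f^*(X)\|^2+\tau\|f\|_{\mathcal H}^2\Big)+\kappa_\eta\,N_\tau(K).$$

*Proof sketch.* We write $f(X)$ as the exact mean of a random sparse vector over a dictionary that does not depend on $\gamma$. A union bound controls the noise on all sparse vectors, and the bound passes to their mean by linearity.

To build the dictionary, we split the data into cells of polylogarithmic radius and expand the kernel in monomials on each cell. Two objects then still depend on $\gamma$: the cells, and the Gaussian envelope multiplying the monomials. We show that each can be described, accurately enough, using about $N_\tau(K)$ features. For the cells, this follows from the linear term in the expansion of $K$. For the envelope, it follows from the quadratic term. Appendix A gives the full proof. ∎

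The theorem concerns every function in $\mathcal H_\gamma$, so it also covers every choice of centers. In view of (1), it suggests the objective
$$\mathcal L_\kappa(\theta)=\hat L_\lambda(\hat f_\theta)+\frac\kappa n\Big[N_\tau(\widetilde K)+\frac{\mathrm{Tr}(K-\widetilde K)}{\tau}\Big].\tag{2}$$
It uses the same quantities as $\mathcal L^{\rm Prop}$, with different weights.

**Theorem 2 (Oracle inequality).** *Let $\kappa\ge2\kappa_\eta$. On the event of Theorem 1, any two configurations $\hat\theta$ and $\theta$ satisfy*
$$(1-\eta)\big[L(\hat f_{\hat\theta})+\hat\lambda\|\hat f_{\hat\theta}\|_{\mathcal H}^2\big]+\frac{\kappa\widetilde D(\hat\theta)}{2n}\le(1+\eta)\,b(\theta)+\frac{3\kappa\widetilde D(\theta)}{2n}+\mathcal L_\kappa(\hat\theta)-\mathcal L_\kappa(\theta).$$

*Proof.* For every $f$ we have $n\hat L(f)=\|\epsilon\|^2+nL(f)-2\langle\epsilon,f(X)-f^*(X)\rangle$. Theorem 1 and (1) show that the left side is at most $\mathcal L_\kappa(\hat\theta)-\|\epsilon\|^2/n$. If $g$ attains $b(\theta)$, then $\hat L_\lambda(\hat f_\theta)\le\hat L_\lambda(g)$. Applying Theorem 1 to $g$ therefore gives $\mathcal L_\kappa(\theta)-\|\epsilon\|^2/n\le(1+\eta)b(\theta)+3\kappa\widetilde D(\theta)/(2n)$. Combining the two bounds proves the claim. ∎

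A minimizer of (2) thus achieves the best trade-off between approximation error and $\widetilde D$, with the latter inflated only by logarithms. The output of a local optimizer competes with every configuration whose objective value is no smaller than its own.

The original objective also has a guarantee, provided the selected model does not nearly interpolate the data.

**Corollary 1 (The objective of Meanti et al.).** *Put $\kappa_0=\kappa_{1/4}$. On the event of Theorem 1, if $\hat\theta$ and $\theta$ have at most $m$ centers and $\hat L_{\hat\lambda}(\hat f_{\hat\theta})\ge\kappa_0/n$, then*
$$L(\hat f_{\hat\theta})\le\tfrac53b(\theta)+\frac{4}{3n}\Big[(2\kappa_0+1)m+(\kappa_0+\|Y\|^2)T(\theta)\Big]+\tfrac23\big[\mathcal L^{\rm Prop}(\hat\theta)-\mathcal L^{\rm Prop}(\theta)\big].$$

**Corollary 2 (Sparse nonparametric regression).** *Fix $\sigma>0$, $B$ and a Hölder function $f_0\in C^\beta([0,1]^r)$. Let the design lie in $[0,1]^d$, and let $f^*(x)=f_0(x_J)$ for an unknown set $J$ of $r$ coordinates. Take $\delta=\tau_0=1/n$ and $\kappa=2\kappa_{1/2}\asymp\log^5n\,\log(nd)$. Suppose that $v_n:=\kappa(\log n)^r/n\to0$.*

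*If $m\ge m_0:=C(\log n)^rv_n^{-r/(2\beta+r)}$, then with probability at least $1-1/n$, every $\hat\theta$ that minimizes $\mathcal L_\kappa$ to within $1/n$ over configurations with at most $m$ centers satisfies*
$$L(\hat f_{\hat\theta})\le C\,v_n^{2\beta/(2\beta+r)}.$$
*The same holds for $\mathcal L^{\rm Prop}$ if $m\le 2m_0$ and $\hat\theta$ meets the condition of Corollary 1. Here $C$ depends only on $f_0,\beta,r,\sigma,B$.*

For $d$ polynomial in $n$, this is the minimax rate $n^{-2\beta/(2\beta+r)}$ up to logarithms. The estimator remains consistent for $d=\exp(n^c)$ with any $c<1$. Objective (2) uses neither $\beta$ nor $r$.

The guarantee extends to unseen labels. Take $2n$ arbitrary inputs arranged in $n$ pairs. In each pair, an independent fair coin assigns one input to the training set and the other to the test set. An i.i.d. sample has this symmetry. Let $\widetilde D^+$ be the quantity in (1) computed on all $2n$ inputs, which requires no test labels. Let $\bar f$ denote $f$ clipped to $[-B,B]$.

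**Theorem 3 (Test error).** *Use $\widetilde D^+$ as the penalty in (2), with $\kappa\ge C(\sigma^2+B^2)\Gamma$. With probability at least $1-2\delta$, whenever $\mathcal L_\kappa(\hat\theta)\le\mathcal L_\kappa(\theta)$, the estimator $f=\hat f_{\hat\theta}$ satisfies*
$$\frac1n\sum_{x\in\rm test}(\bar f(x)-f^*(x))^2\lesssim b(\theta)+\frac{\kappa\widetilde D^+(\theta)}n .$$

The test inputs enter for a simple reason. If a feature vanishes on all training inputs, a penalty computed from them alone cannot constrain its lengthscale.

**Remark 1 (Product kernels).** The proof of Theorem 1 uses only the kernel matrix. It therefore covers every family $\exp(-\sum_{j\le d}\gamma_j\psi_j(x,x'))$ in which each $\psi_j$ is a fixed squared Hilbertian distance. On $n$ points this is a Gaussian kernel in at most $nd$ coordinates, which changes $\Gamma$ by at most a factor of two. Examples include grouped lengthscales and $\exp(-\sum_j\gamma_j|x_j-x_j'|)$.

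**Remark 2 (Larger ridge parameters).** For $\lambda>1/n$, apply Theorem 1 at $\tau=1$. Theorem 2 then holds with the penalty evaluated at $\min(n\lambda,1)$.

## 4 Lower Bounds

In this section $f^*=0$, the noise is standard Gaussian and $\lambda=1/n$. The likelihood-based objectives therefore use the correct noise variance. A *near-minimizer* is a configuration within $o(1)$ of the infimum, with objectives scaled per observation.

**Theorem 4 (A logarithmic factor is necessary).** *Let $X$ have independent uniform $\pm1$ entries, and allow any budget of $m\ge2$ centers. The following hold with probability tending to one.*

1. *If $1\le\kappa\le n^{1/4}$ and $d\ge ne^{C\kappa}$, every near-minimizer of $\mathcal L_\kappa$ has $L(\hat f)\ge c$.*
2. *If $d\ge Cn$, the same conclusion holds for $C_p$, GCV and $\mathcal L^{\rm SGPR}$. It also holds for exact KRR tuned by $C_p$ or by marginal likelihood.*

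On this problem, Theorem 2 with the comparator $\gamma=0$ gives error $O(\kappa/n)$ as soon as $\kappa\ge2\kappa_{1/2}$. Under its non-interpolation condition, Corollary 1 gives error $O(\kappa_0m/n)$. So $\mathcal L^{\rm Prop}$ and $\mathcal L^{\rm SGPR}$ behave very differently here, despite their similar form. Relative to the data-fit term, the former weights the trace error about $n$ times more heavily.

By Schoenberg's theorem (1938), a continuous normalized radial kernel that is positive definite in all dimensions has the form $h(|x-x'|_\gamma^2)$, where $h(s)=\mathbb Ee^{-\xi s}$ for a random variable $\xi\ge0$. The kernel is Gaussian when $\xi$ is constant. All other cases, including the Matérn and rational quadratic kernels, behave differently.

**Theorem 5 (Other radial kernels).** *Suppose $\xi$ is not constant. Let $d=n$, $x_a=e_a$ and $Z=X$. There is $c_h>0$ such that, for $\kappa\le c_h\sqrt n$, with probability tending to one every near-minimizer of $\mathcal L_\kappa$ over $\gamma$ has $L(\hat f)\ge c_h$.*

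Hence Theorem 1 fails for every such kernel.

## 5 Conclusions

For the Gaussian kernel, a logarithmic overpenalization of the effective dimension pays for tuning all lengthscales and centers, on any design. Constant overpenalization does not suffice, and the property fails for the other radial kernels. We have not optimized the power of $\log n$, and the proof does not supply a practical value of $\kappa$. The results are statistical: we do not claim that gradient descent finds a global minimum, and we do not analyze stochastic estimates of the traces.

## A Full Derivation of the Uniform Bound

### A.1 Definitions

We identify functions with their vectors of values on the design. The symbol $\circ$ denotes the entrywise product, and scalar functions act entrywise on vectors. For psd $A$, let
$$\|g\|_A^2=\inf\{t\ge0:gg^\top\preceq tA\}.$$
This equals $g^\top A^\dagger g$ on the range of $A$ and decreases as $A$ increases. Also $\|f\|_K\le\|f\|_{\mathcal H}$.

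We use the following standard properties of $N_t$.

- **(N1)** $N_t$ is monotone and subadditive on psd matrices, and $N_t(A)\le\min(\mathrm{rank}\,A,\mathrm{Tr}A/t)$. For $u\ge1$, $N_{t/u}(A)=N_t(uA)\le uN_t(A)$.
- **(N2)** $N_t(MAM^\top)\le\max(1,\|M\|^2)N_t(A)$. In particular, passing to a principal submatrix does not increase $N_t$.
- **(N3)** If $M$ is psd with unit diagonal, then $N_t(A)\le N_t(A\circ M)$. In particular, passing to a block-diagonal part does not decrease $N_t$.

Property (N3) holds because the spectrum of $A$ majorizes that of $A\circ M$ (Bapat and Sunder, 1985) and $s\mapsto s/(s+t)$ is concave.

In A.2 we fix $\gamma$ and $\tau$ and write $D=N_\tau(K)$. Since $\tau\le1$ and $K$ has unit diagonal, $D\ge1/2$. The same bound holds for every principal submatrix of $K$. We put $\rho=36\ell^3$ and note that $e^{-2\ell}\le\tau/n^2$.

### A.2 Preliminary Results

The first lemma is a form of Maurey's sampling argument (Pisier, 1981). It rests on the known fact that ridge regression is an average of subset regressions (Leamer and Chamberlain, 1976; Dereziński et al., 2020).

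**Lemma 1 (Unbiased sparsification).** *Let $A=\sum_iv_iv_i^\top$ be a finite sum, let $t>0$, and let $\|g\|_A<\infty$. There are a random index set $S$ and a vector $g_S\in\mathrm{span}\{v_i:i\in S\}$ with*
$$\mathbb Eg_S=g,\qquad \mathbb E\|g_S-g\|^2=t\|g\|_A^2,\qquad\mathbb E|S|=N_t(A).$$

*Proof.* Let $V_S$ have columns $(v_i)_{i\in S}$, and let $P_S$ project onto their span. Draw $S$ with probability $\det(V_S^\top V_S/t)/\det(I+A/t)$. These probabilities sum to one by the Cauchy–Binet formula. Applying the same formula after adding one vector $w$ gives
$$1+w^\top(A+tI)^{-1}w=\frac{\det(I+(A+ww^\top)/t)}{\det(I+A/t)}=1+\frac1t\,\mathbb E\,w^\top(I-P_S)w .$$
Hence $\mathbb EP_S=A(A+tI)^{-1}$, and taking traces gives $\mathbb E|S|=N_t(A)$. Now take $w=g+tA^\dagger g$ and $g_S=P_Sw$. Then $\mathbb Eg_S=g$ and $\mathbb E\|g_S\|^2=w^\top g=\|g\|^2+t\|g\|_A^2$. ∎

We next associate a partition to every graph on $\{1,\dots,n\}$, by the classical ball-growing rule (Linial and Saks, 1993). At the start of a round, all uncolored vertices are available. Take the first available vertex as a *root*. Grow a ball around it among the available vertices until the next layer is no larger than the ball. Make the ball a *cell*, set that layer aside for this round, and repeat until no vertex is available. The cells of one round share a color.

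Each round colors at least half of the remaining vertices, so there are $q\le\log_2(2n)\le2\ell$ colors. Distinct cells of one color are not adjacent. Each vertex $a$ is within $\log_2n$ steps of its root $o(a)$, because the ball doubles at every step of growth.

Call a graph *admissible* if it joins every pair with $|x_a-x_b|_\gamma^2\le4\ell$ and no pair with $|x_a-x_b|_\gamma^2>16\ell$. Given such a graph, let $K^\circ$ be the block-diagonal part of $K$ along the cells, and put
$$U_{aj}=\sqrt{\gamma_j}\,(x_{aj}-x_{o(a)j}),\qquad G=UU^\top,\qquad\varphi_a=G_{aa}.$$
By the triangle inequality, $\varphi_a\le16\ell(\log_2n)^2\le\rho$.

**Lemma 2 (Localization).** *For every admissible graph,*
$$K\preceq q\big(K^\circ+\tfrac\tau nI\big),\qquad N_\tau(K^\circ)\lesssim\ell D,\qquad N_\rho(G)+N_{\rho^2}(G\circ G)\lesssim\ell D .$$
*The number of cells is $\lesssim\ell D$.*

*Proof.* Let $K'$ be the block-diagonal part of $K$ along the $q$ colors. Cauchy–Schwarz gives $K\preceq qK'$, and (N2) gives $N_\tau(K')\le qD$. The entries of $K'-K^\circ$ lie in $[0,e^{-2\ell}]$, so $\|K'-K^\circ\|\le\tau/n$. This proves the first claim and gives $N_\tau(K^\circ)\le qD+1$. Every cell contributes at least $1/2$ to $N_\tau(K^\circ)$, which bounds the number of cells.

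On a cell $c$, let $M_c$ be the kernel matrix of $k_{\gamma/\rho}$, and let $E=\mathrm{diag}(e^{\varphi_a/(2\rho)})_{a\in c}$. Then
$$EM_cE=\sum_{i\ge0}\frac{(G_c/\rho)^{\circ i}}{i!},\qquad\|E\|^2\le e .$$
All the summands are psd. Moreover, $K_c$ is the entrywise product of $M_c$ and the kernel matrix of $k_{(1-1/\rho)\gamma}$. For $i=1,2$, properties (N1)–(N3) therefore give
$$N_1\big((G_c/\rho)^{\circ i}\big)\le2eN_1(M_c)\le2eN_1(K_c)\le2eN_\tau(K_c).$$
Sum over the cells, and apply (N3) to $G$ and to $G\circ G$. ∎

**Lemma 3 (Describing the cells).** *Some admissible graph has an edge set of the form*
$$\Big\{\{a,b\}:\sum_{j\in J}w_j(x_{aj}-x_{bj})^2\le7\ell\Big\},\qquad|J|\lesssim\ell^4D.\tag{3}$$

*Proof.* We sample features by ridge leverage, as El Alaoui and Mahoney (2015) do for data points. Apply Lemma 2 to the graph of all pairs with $|x_a-x_b|^2_\gamma\le4\ell$. Let $W=X\,\mathrm{diag}(\sqrt\gamma)$, with columns $W_j$. The rows of $W-U$ are constant on cells, so its rank is $\lesssim\ell D$. Since $WW^\top\preceq2G+2(W-U)(W-U)^\top$,
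$$N_\ell(WW^\top)\le\frac{2\rho}{\ell}N_\rho(G)+\mathrm{rank}(W-U)\lesssim\ell^3D .$$

Put $\pi_j=W_j^\top(WW^\top+\ell I)^{-1}W_j$, so that $\sum_j\pi_j\lesssim\ell^3D$. For a pair with $\mu=|x_a-x_b|_\gamma^2$, Cauchy–Schwarz gives
$$\gamma_j(x_{aj}-x_{bj})^2=\langle e_a-e_b,W_j\rangle^2\le\pi_j(\mu+2\ell).$$
Include each $j$ in $J$ independently with probability $p_j=\min(1,C\ell\pi_j)$, with weight $w_j=\gamma_j/p_j$. The sum $\mu'$ in (3) has mean $\mu$. Its non-deterministic terms lie in $[0,(\mu+2\ell)/(C\ell)]$.

For large $C$, Bernstein's inequality and a union bound give $|\mu'-\mu|\le\mu/2+\ell$ for all pairs, with probability at least $2/3$. Markov's inequality gives $|J|\lesssim\ell^4D$ with probability at least $2/3$. When both hold, $\mu\le4\ell$ implies $\mu'\le7\ell$, which in turn implies $\mu\le16\ell$. ∎

From now on we use the graph of Lemma 3. Let $Q_j$ be the vector with entries $(x_{aj}-x_{o(a)j})^2$. It depends on $\gamma$ only through the graph, and $\varphi=\sum_j\gamma_jQ_j$.

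**Lemma 4 (Describing the envelope).** *There are a random set $S$ and a vector $\varphi_S\in\mathrm{span}\{Q_j:j\in S\}$ with*
$$\mathbb E\varphi_S=\varphi,\qquad\mathbb E|S|+\mathbb E\|\varphi_S-\varphi\|^2\lesssim\ell^4D .$$

*Proof.* Discard the zero columns of $U$. For the other columns $U_j$ put
$$\pi_j=U_j^\top(G+\rho I)^{-1}U_j,\qquad A=\sum_j\pi_j^{-1}(U_j\circ U_j)(U_j\circ U_j)^\top .$$
Since $\varphi=\sum_jU_j\circ U_j$, we have $\|\varphi\|_A^2\le\sum_j\pi_j=N_\rho(G)\lesssim\ell D$.

Write $U_j=U_j'+U_j''$, where $U_j'$ is the projection onto the eigenspaces of $G$ with eigenvalue at least $\rho$. The definition of $\pi_j$ gives
$$U_j'U_j'^\top\preceq2\pi_jG,\qquad\|U_j''\|^2\le2\rho\pi_j,\qquad U_{aj}^2\le\pi_j(G_{aa}+\rho)\le2\rho\pi_j .$$
Split $U_j\circ U_j=U_j'\circ U_j+U_j''\circ U_j$. Then
$$A\preceq2\sum_j\pi_j^{-1}(U_j'U_j'^\top)\circ(U_jU_j^\top)+2\sum_j\pi_j^{-1}(U_j''\circ U_j)(U_j''\circ U_j)^\top .$$
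By the Schur product theorem, the first term is $\preceq4\,G\circ G$. The second has trace at most $8\rho^2\sum_j\pi_j$. Lemma 2 now gives $N_{\rho^2}(A)\lesssim\ell D$, and hence $N_\rho(A)\lesssim\rho\ell D$. Apply Lemma 1 with $t=\rho$. ∎

For each integer $s\ge1$ we define a finite set $\mathcal F_s$ of *frames*, which depends only on $X$ and $\ell$. A frame consists of:

1. a graph of the form (3) with $|J|\le s$;
2. a subspace spanned by at most $s$ vectors, chosen among the $Q_j$ of that graph and the coordinate vectors $e_a$;
3. a point $\psi$ in a fixed minimal Euclidean $\frac12$-net of the ball of radius $(\rho+1)\sqrt n$ in that subspace.

Sauer's lemma for half-spaces bounds the number of graphs by $(d+1)^s(n^2+1)^{s+1}$. For each graph there are at most $(d+n+1)^s$ subspaces, and each net has at most $(1+4(\rho+1)\sqrt n)^s$ points. Thus
$$\log|\mathcal F_s|\lesssim s\Lambda.\tag{4}$$

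Let $p=\lceil2\rho+2\ell\rceil$. The *dictionary* of a frame consists of the coordinate vectors and, for each cell $c$ and multi-index $|\alpha|\le p$, the vector
$$\Big(\mathbf 1_{a\in c}\;e^{-\psi_a/2}\,(x_a-x_{o(a)})^\alpha\Big)_{a\le n}.$$
It has at most $n+n(d+1)^p\le\exp(C\ell^3\Lambda)$ elements.

**Lemma 5 (Representation).** *There are $s\lesssim\ell^4D$ and a frame in $\mathcal F_s$, built on the graph of Lemma 3, such that $\Delta=\varphi-\psi$ satisfies*
$$\|\Delta\|_\infty\le1,\qquad\|\Delta\|^2\lesssim\ell^4D .$$
*For every $f\in\mathcal H_\gamma$, the vector $f'=e^{\Delta/2}\circ f$ is the mean of a random vector $f_S$ in the span of a subset $S$ of the dictionary, with*
$$\mathbb E\|f_S-f'\|^2\le\tau\|f\|_{\mathcal H}^2,\qquad\mathbb E|S|\lesssim\ell^2D .$$

*Proof.* In Lemma 4, choose one outcome with $|S|+\|\varphi_S-\varphi\|^2\lesssim\ell^4D$. At most $C\ell^4D$ coordinates of $\varphi_S$ differ from those of $\varphi$ by more than $1/2$. Correct these exactly using coordinate vectors. The result has norm at most $(\rho+1)\sqrt n$, and rounding it to the net gives $\psi$.

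Let $u_a$ be row $a$ of $U$. Expanding the exponential gives
$$K^\circ=\sum_{c,\alpha}v_{c\alpha}v_{c\alpha}^\top,\qquad(v_{c\alpha})_a=\mathbf 1_{a\in c}\,e^{-\varphi_a/2}\,u_a^\alpha/\sqrt{\alpha!}\,.$$
The terms with $|\alpha|>p$ have total trace
$$\sum_a\mathbb P\big(\mathrm{Poisson}(\varphi_a)>p\big)\le ne^{2\rho-p}\le\tau/n .$$
By Lemma 2,
$$K\preceq A:=q\Big(\sum_{c,\,|\alpha|\le p}v_{c\alpha}v_{c\alpha}^\top+\frac{2\tau}nI\Big),\qquad N_\tau(A)\le q\big(N_\tau(K^\circ)+2\big)\lesssim\ell^2D .$$

Let $M=\mathrm{diag}(e^{\Delta/2})$. Each $Mv_{c\alpha}$ with $|\alpha|\le p$, and each $Me_a$, is a multiple of a dictionary element. Moreover $\|f'\|_{MAM}\le\|f\|_{\mathcal H}$ and $N_\tau(MAM)\le eN_\tau(A)$. Apply Lemma 1 to $MAM$ with $t=\tau$. ∎

### A.3 Proof of the Main Theorem

Enlarge the dictionary of each frame by the vectors $f^*$, $f^*\circ\psi$ and $f^*\circ Q_j$ for $j\le d$. All these dictionaries are deterministic.

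For a fixed subspace $V$, sub-Gaussian concentration gives $\|P_V\epsilon\|^2\lesssim\sigma^2(\dim V+u)$ with probability at least $1-e^{-u}$. Take a union bound over $s,i\ge1$, over frames in $\mathcal F_s$, and over dictionary subsets of size $i$. Using (4), we obtain an event of probability at least $1-\delta$ on which $\|\epsilon\|_\infty\lesssim\sigma\sqrt\ell$ and
$$|\langle\epsilon,v\rangle|\lesssim\sigma\|v\|\sqrt{(s+i\ell^3)\Lambda}\tag{5}$$
for every linear combination $v$ of $i$ elements of the enlarged dictionary of a frame in $\mathcal F_s$.

Fix $\epsilon$ in this event, and fix any $\gamma$, $\tau$ and $f$. From here on, expectations refer only to the auxiliary sampling in Lemmas 4 and 5. With the notation of Lemma 5, write
$$f-f^*=(f'-f^*)-\tfrac12f^*\circ\Delta+R,$$
$$R=(f-f^*)\circ(1-e^{\Delta/2})+f^*\circ(1+\tfrac12\Delta-e^{\Delta/2}).$$

*First term.* We have $f'-f^*=\mathbb E(f_S-f^*)$. By (5) and Cauchy–Schwarz,
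$$|\langle\epsilon,f'-f^*\rangle|\lesssim\sigma\sqrt{\Gamma D}\,\big(\|f'-f^*\|^2+\tau\|f\|_{\mathcal H}^2\big)^{1/2}.$$
Since $\|\Delta\|_\infty\le1$, we also have $\|f'-f^*\|\lesssim\|f-f^*\|+B\ell^2\sqrt D$.

*Second term.* By Lemma 4, $f^*\circ\Delta=\mathbb E[f^*\circ(\varphi_S-\psi)]$, and $\mathbb E\|\varphi_S-\psi\|^2\lesssim\ell^4D$. The same argument, together with $\ell\le\Lambda$, gives
$$|\langle\epsilon,f^*\circ\Delta\rangle|\lesssim\sigma B\sqrt{\ell^4D}\,\sqrt{\ell^7D\Lambda}\le\sigma B\,\Gamma D .$$

*Third term.* Entrywise, $|R|\lesssim|f-f^*|\,|\Delta|+B\Delta^2$. Therefore
$$|\langle\epsilon,R\rangle|\le\|\epsilon\|_\infty\|R\|_1\lesssim\sigma\sqrt\ell\,\big(\ell^2\sqrt D\,\|f-f^*\|+B\ell^4D\big).$$

Adding the three bounds,
$$|\langle\epsilon,f-f^*\rangle|\lesssim\sigma\sqrt{\Gamma D}\,\big(\|f-f^*\|^2+\tau\|f\|_{\mathcal H}^2\big)^{1/2}+\sigma B\,\Gamma D .$$
Theorem 1 follows from $2uv\le\eta u^2+v^2/\eta$. ∎

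## B Proofs of the Tuning Guarantees

### B.1 Proof of Corollary 1

Write $F(\theta)=n\hat L_\lambda(\hat f_\theta)$, which is at most $\|Y\|^2$. Then
$$\tfrac n2\mathcal L^{\rm Prop}(\theta)=n\hat L(\hat f_\theta)+\tfrac\tau2\|\hat f_\theta\|_{\mathcal H}^2+N_\tau(\widetilde K)+T(\theta)F(\theta).$$
Apply Theorem 1 with $\eta=1/4$, using $N_\tau(K)\le m+T$. At $\hat\theta$ this gives
$$\tfrac n2\mathcal L^{\rm Prop}(\hat\theta)\ge\|\epsilon\|^2+\tfrac34nL(\hat f_{\hat\theta})-\kappa_0m+T(\hat\theta)\big(F(\hat\theta)-\kappa_0\big),$$
and the last term is nonnegative by assumption. At $\theta$, comparison with the function attaining $b(\theta)$ gives
$$\tfrac n2\mathcal L^{\rm Prop}(\theta)\le\|\epsilon\|^2+\tfrac54nb(\theta)+(\kappa_0+1)m+(\kappa_0+\|Y\|^2)T(\theta).$$
Subtracting proves the claim. ∎

### B.2 Proof of Corollary 2

Constants here may depend on $f_0,\beta,r,\sigma,B$. Take $\tau=1$ and $\gamma=t^2\mathbf 1_J$, with $t=\lceil v_n^{-1/(2\beta+r)}\rceil$. By van der Vaart and van Zanten (2009, Lemma 4.3), for large $t$ there is $g_0\in\mathcal H_\gamma$ with $\sup_{[0,1]^d}|g_0-f^*|\lesssim t^{-\beta}$ and $\|g_0\|_{\mathcal H}^2\lesssim t^r$.

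Split $[0,1]^r$ into $t^r$ equal cubes. For any corner $z$, the functions
$$e^{-|x-z|_\gamma^2/2}\,\big(t(x_J-z)\big)^\alpha/\sqrt{\alpha!}$$
form an orthonormal basis of $\mathcal H_\gamma$ (Steinwart et al., 2006). For $x_J$ in the corresponding cube, the squared distance from $k_\gamma(x,\cdot)$ to the span of the basis functions with $|\alpha|\le p$ is a Poisson tail, at most $e^{2r-p}$. Take $p=\lceil2r+4\log n\rceil$. Then the eigenvalues of $K$ beyond the first $M=t^r(p+1)^r\le m_0$ sum to at most $n^{-3}$.

Volume sampling provides at most $M$ columns whose Nyström trace error is at most $M+1$ times this sum (Deshpande et al., 2006). If $M\ge n$, use all columns instead. In either case we obtain $Z\subset X$ with $|Z|\le M$ and $T\le n^{-2}$.

The projection $g$ of $g_0$ onto $\mathcal H_Z$ satisfies $\|g\|_{\mathcal H}\le\|g_0\|_{\mathcal H}$ and $\|(g-g_0)(X)\|^2\le T\|g_0\|_{\mathcal H}^2$. Hence
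$$b(\theta)\lesssim t^{-2\beta}+t^r/n,\qquad\widetilde D(\theta)\lesssim(t\log n)^r .$$
Now apply Theorem 2 or Corollary 1. For the latter, $\|Y\|^2\lesssim n\log n$ on the event constructed in A.3. ∎

### B.3 Proof of Theorem 3

Apply Lemma 5 to all $2n$ inputs, and let $D^+$ be their effective dimension. By Markov's inequality, some outcome has $|S|\lesssim\ell^2D^+$ and $\|f_S-f'\|^2\le3\tau\|f\|_{\mathcal H}^2$. Let $g$ be $f_S$ clipped to $[-B,B]$ and rounded down to multiples of $B/n$. For every real $v$, the map $t\mapsto\overline{e^tv}$ is $B$-Lipschitz. Thus $\|\bar f-\overline{f'}\|\le B\|\Delta\|/2$, and
$$\|\bar f-g\|^2\lesssim\tau\|f\|_{\mathcal H}^2+B^2\ell^4D^+.\tag{6}$$

For a given frame and a given $S$ of size $i$, the vector $g$ is determined by the signs of $O(n^2)$ affine functions of $i$ coefficients. By Sauer's lemma and (4), $g$ belongs to a list $\mathcal G_{s,i}$ with $\log|\mathcal G_{s,i}|\lesssim(s+i\ell^3)\Lambda$. These lists do not depend on the coins.

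For a fixed $g$, let $E_{\rm tr}$ and $E_{\rm te}$ be the sums of $(g-f^*)^2$ over the training and test sets. Their total is deterministic, and each summand is at most $4B^2$. By Hoeffding's inequality, with probability at least $1-e^{-u}$,
$$E_{\rm te}-E_{\rm tr}\le\sqrt{8uB^2(E_{\rm te}+E_{\rm tr})},\qquad\text{so}\qquad E_{\rm te}\le3E_{\rm tr}+8uB^2 .$$
A union bound over the lists, combined with (6), shows that with probability at least $1-\delta$, for all $\gamma$, $\tau$ and $f$,
$$\sum_{x\in\rm test}(\bar f(x)-f^*(x))^2\lesssim nL(f)+\tau\|f\|_{\mathcal H}^2+B^2\Gamma D^+ .$$

By (N2) and (1), $N_\tau(K)\le D^+\le\widetilde D^+$. Conditionally on the coins, the proof of Theorem 2 therefore applies with $\widetilde D^+$ in place of $\widetilde D$. With $\eta=1/2$, it bounds the right side as claimed. ∎

## C Proofs of the Lower Bounds

In both proofs, $\|Y\|^2\le2n$ with probability tending to one. Since $f^*=0$ and $\|Y\|^2-n\hat L(f)\le2\|Y\|\,\|f(X)\|$, on this event
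$$n\hat L(f)\le\|Y\|^2-cn\quad\Longrightarrow\quad L(f)\ge c^2/8.\tag{7}$$
At $\tau=1$, each objective considered is at least $\hat L(\hat f)$ when scaled per observation. It is therefore enough to find one configuration with objective at most $\|Y\|^2/n-c$.

### C.1 Proof of Theorem 4

Let $A\ge1$ be an absolute constant chosen below. Put $t=\lceil8A^2\kappa\rceil$, $s=\lfloor n/t\rfloor$ and $d_1=2s\cdot11^t$. Then $d_1\le ne^{C\kappa}\le d$ for suitable $C$.

Split the observations into $t$ blocks of size at least $s$. With probability tending to one, $Y$ has squared norm at least $n/(2t)$ on each block. By the Paley–Zygmund inequality and symmetry, a Rademacher sum is at least half its standard deviation with probability at least $3/32>1/11$. Hence, given $Y$, each column $X_j$ independently satisfies
$$\langle X_j,Y\rangle\ge\sqrt{nt/8}\ge A\sqrt{\kappa n}$$
with probability at least $11^{-t}$. With probability tending to one, the first $d_1$ columns contain a set $S$ of $s$ such columns.

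We have $\log\binom{d_1}s\le5n$. Sub-Gaussian concentration and a union bound over all sets of size $s$ therefore give $\|\sum_{j\in S}X_j\|^2\le C_1sn$ with probability tending to one. The constant $C_1$ does not depend on $A$.

Take $\gamma=\mathbf 1_S/n$, so that $|x_a|_\gamma^2=s/n\le1$ for every $a$. Define
$$g(x)=\sqrt{\kappa/n}\;e^{s/(2n)}e^{-|x|_\gamma^2/2}\sum_{j\in S}x_j .$$
Then $g(X)=\sqrt{\kappa/n}\sum_{j\in S}X_j$ and $\|g\|_{\mathcal H}^2\le e\kappa s$. The function $g$ is a directional derivative of $z\mapsto k_\gamma(z,\cdot)$ at $0$. It is thus a limit in $\mathcal H$ of functions with two centers, one of which is $0$. That center alone gives $T\le n(1-e^{-s/n})\le s$.

For a suitable second center, and $A=C_1+3$, it follows that
$$n\hat L_\lambda(\hat f_\theta)+\kappa T(\theta)\le\|Y\|^2+\kappa s(-2A+C_1+e+2)\le\|Y\|^2-\kappa s\le\|Y\|^2-cn.\tag{8}$$
At this configuration $N_1(\widetilde K)\le2$ and $\log\det(I+\widetilde K)\le2\log(1+n)$. Together with (7), this proves part 1. With $\kappa=1$, it also proves the claims for $C_p$, GCV and $\mathcal L^{\rm SGPR}$.

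The exact likelihood objective $\log\det(I+K)+Y^\top(I+K)^{-1}Y$ is at most $\mathcal L^{\rm SGPR}$ (Titsias, 2009). By (1), $C_p$ for exact KRR is at most $\mathcal L_2$. So (8), with $\kappa=1$ and $\kappa=2$ respectively, covers these two cases as well. ∎

### C.2 Proof of Theorem 5

Constants here may depend on $h$. Let $W_s=1-e^{-\xi s}$. We first show that, for small $s>0$,
$$\mathrm{Var}(W_s)\ge c\,(\mathbb EW_s)^2.\tag{9}$$
Choose $0<t_1<t_2$ such that $\{\xi\le t_1\}$ and $\{\xi\ge t_2\}$ both have positive probability. Put $w_i=1-e^{-t_is}$, so that $w_2/w_1\to t_2/t_1>1$ as $s\to0$. If $\mathbb EW_s\ge(w_1+w_2)/2$, then $W_s\le(1-c)\mathbb EW_s$ on the first event. Otherwise $W_s\ge(1+c)\mathbb EW_s$ on the second. This proves (9).

For large $n$, choose $s$ with $\mathbb EW_s=1-h(s)=n^{-1/2}$. Let $S=\{a:Y_a>0\}$ and $\gamma=s\mathbf 1_S$. With $v=\mathbf 1_{S^c}+e^{-\xi s}\mathbf 1_S$, the kernel matrix is
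$$K=\mathbb E_\xi\,vv^\top+(1-h(2s))\,\mathrm{diag}(\mathbf 1_S).$$
The first term has rank at most two, and $1-h(2s)\le2n^{-1/2}$. Hence $N_1(K)\le2+2\sqrt n$.

On the other hand, $K\succeq\mathrm{Cov}(v)=\mathrm{Var}(W_s)\mathbf 1_S\mathbf 1_S^\top$. By (9), $\|\mathbf 1_S\|_K^2\le Cn$. With probability tending to one, $\langle Y,\mathbf 1_S\rangle\ge n/3$. For a small constant $u>0$, the minimum-norm function $g$ with $g(X)=u\mathbf 1_S$ then satisfies
$$n\hat L_\lambda(g)\le\|Y\|^2-\tfrac23un+(1+C)u^2n\le\|Y\|^2-cn .$$

Since $Z=X$, we have $\widetilde D=N_1(K)$. For $\kappa\le c_h\sqrt n$ with $c_h$ small, the penalty $\kappa\widetilde D$ is at most $cn/2$. The theorem follows from (7). ∎
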